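# Feasible Delay Bounds in Distributed Control of Timed Discrete-Event Systems with Acknowledged Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Cai synthesize local controllers for timed discrete-event systems by treating acknowledged communication channels as plant components. We fix the plant and a regular specification, give all channels a common delay bound $d$, and ask for which $d$ a nonblocking solution exists. The answer need not be an interval; it can be the set of primes. Suppose first that one agent observes all plant events, sends all messages and holds all controls. Then the possible sets of feasible bounds are exactly the context-sensitive sets, and with one channel they are exactly the ultimately periodic sets. For general architectures, with the ambient language fixed as the specification or its supremal controllable sublanguage, the sets of bounds admitting a finite-state relatively coobservable solution are exactly the recursively enumerable sets. A single plant with two agents and one channel realizes all of them. These constructions transmit events that have deadlines. If no transmitted event has a deadline and the ambient language is the specification, we prove that every relatively coobservable solution remains valid when $d$ is decreased.

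## I. Introduction

In [1], Zhang and Cai extended supervisor localization to timed discrete-event systems (TDES) [2] under partial observation and communication delay. Each delayed event travels through a channel that delivers it within $d$ ticks and returns an acknowledgement within another $d$ ticks. The channels are composed with the plant, and the supremal controllable and relatively coobservable behavior [3], [4] is decomposed into local controllers and preemptors. If that behavior is empty, a footnote in [1, Section V-B] advises decreasing the delay bounds until it becomes nonempty.

This advice treats a smaller bound as an easier one. In this paper we ask which sets of delay bounds can actually be the feasible ones. Two effects compete. A slower channel produces more behaviors, all of which must be safe. It may also open new routes to a marker state, because a busy channel holds up the event it carries. We determine how much these effects can achieve together.

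Our contributions are the following.

1) We characterize feasibility for *sender-controlled* instances, in which one agent observes all plant events, sends on every channel and holds all controls (Theorem 1).

- The feasible sets are exactly the context-sensitive sets. With one channel they are exactly the ultimately periodic sets.
- The irregularity does not come from a conservative synthesis method. In our instances every feasible bound has a finite-state relatively coobservable solution, and the other bounds have no nonblocking solution at all.
- With three channels it is undecidable whether some bound is feasible, although each bound can be tested (Corollary 1).

2) We study relatively coobservable solutions for arbitrary architectures.

- If no transmitted event has a deadline and the ambient language is the specification, decreasing the bound preserves every solution and its plant behavior (Theorem 2).
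- In general, for either of two standard fixed ambient languages, the sets of bounds with a finite-state solution are exactly the recursively enumerable sets. One transmitted event with a deadline suffices (Theorem 3).

The closest earlier results on varying the delay are monotonicity results. Zhang, Cai, Gan and Wonham [5] show that delay-robustness of a given supervisor is monotone in the bound, and they compute the largest tolerable bound. Their definition forbids the channel to hold up its event. Tripakis [6] obtains, in an untimed model, a hierarchy of solvable problems that shrinks as the delay grows. Later synthesis methods for networked TDES, such as [7], [8], take the delays as given. That a speed-up can be harmful is familiar from scheduling [9]. We know of no earlier characterization of feasible delay sets in supervisory control.

Our techniques have two other antecedents. The first is parametric timed automata. Storing counters in the relative phases of clocks is due to Alur, Henzinger and Vardi [10]; see also [11]. That encoding tests clocks for equality with a parameter. When a parameter is only an upper bound, reachability is monotone [12], although nested temporal properties can be undecidable [13]. Here $d$ occurs only as an upper bound on uncontrollable events that the specification cannot mention. We recover equality tests from controllability, and we prove a matching upper bound on the resulting sets.

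The second is the use of chains of indistinguishable histories, as in the coordinated attack problem [14]. Such chains simulate machines in [15], [16]. For Theorem 3 we build them from the timing uncertainty of one channel, uniformly in $d$, and supply $d$ itself as the machine's input.

Sections II and III give the model and the problem. Section IV treats sender-controlled instances, Section V treats relative coobservability in general, and Section VI concludes.

## II. Preliminaries

A TDES [2] is given by a finite activity transition graph (ATG) and bounds $(l_\sigma,u_\sigma)$ for each event $\sigma$. The *age* of $\sigma$ is the number of ticks since it last occurred or became defined in the ATG. An event is eligible if it is defined and its age is at least $l_\sigma$. The event $tick$ is eligible unless some defined event has age $u_\sigma$. A state is marked if its activity is marked.

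An event is *remote* if $u_\sigma=\infty$, that is, if it has no deadline. Some remote events are *prohibitible*, and some events are *forcible*. Events other than $tick$ that are not prohibitible are *uncontrollable*.

Write $\overline K$ for the prefix closure of a language $K$. We call $K$ *controllable* if, after each $s\in\overline K$, the language $\overline K$ allows every eligible uncontrollable event, and allows an eligible $tick$ unless it allows a forcible event. We call $K$ *$L_m$-closed* if it contains every marked string of $\overline K$.

Let $\mathbf G$ be the composition of agents with event sets $\Sigma_k\ni tick$. Let $\Sigma=\bigcup_k\Sigma_k$, and let $\Sigma_o\subseteq\Sigma$ be the observable events. The channel of [1] for an event $\sigma$ has the ATG
$$0\xrightarrow{\ \sigma\ }1\xrightarrow{\ \sigma'\ }2\xrightarrow{\ \sigma''\ }0 .$$
The *idle* activity $0$ is initial and is the only marked one. The receipt $\sigma'$ and the acknowledgement $\sigma''$ are uncontrollable, are not forcible, and have bounds $(0,d)$.

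The plant $\mathbf G_d$ is obtained by composing the ATGs of $\mathbf G$ and of all channels. In particular, $\sigma$ keeps its bounds but is undefined while its channel is busy. As usual, we assume that $\mathbf G_d$ has no reachable cycle without $tick$. To *flush* a string is to append all pending receipts and acknowledgements. If $K$ is controllable, then $\overline K$ is closed under flushing.

Agent $k$ observes $\Sigma_o$, except that it sees $\sigma'$ instead of $\sigma$ on its incoming channels, and sees $\sigma,\sigma''$ on its outgoing channels. Let $P_k$ be the corresponding projection, and let $P$ erase all primed events. For a regular specification $E\subseteq\Sigma^*$, put
$$E_d=P^{-1}E\cap L_m(\mathbf G_d).$$

Given an ambient language $C_d$, a language $K\subseteq C_d$ is *relatively coobservable* if, for every $k$ and every $\tau\in\Sigma_k$,
$$P_ks=P_ks',\quad s\tau\in\overline K,\quad s'\in\overline{C_d},\quad s'\tau\in L(\mathbf G_d)\ \Longrightarrow\ s'\tau\in\overline K. \tag{1}$$
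It is *$P_k$-observable* if (1) holds for that $k$ and all events $\tau$, with $K$ in place of $C_d$.

We consider two ambient languages. One is $E_d$. The other is the supremal controllable, $L_m$-closed sublanguage of $E_d$, which is the choice made in the delay-free part of [1]. Unless stated otherwise, results hold for both. Let $\mathcal{CCO}_d$ be the family of controllable, $L_m$-closed, relatively coobservable sublanguages of $C_d$. Its supremal element is the language $L_m(\mathbf{NSUP})$ of [1].

## III. Formulation of Feasible Delay Problem

An *instance* consists of all the data above except $d$. Define
$$\begin{aligned}
\Delta&=\{d\ge1\mid \sup\mathcal{CCO}_d\neq\emptyset\},\\
\Delta_{\rm fin}&=\{d\ge1\mid \mathcal{CCO}_d\text{ contains a nonempty regular language}\}.
\end{aligned}$$
The second set matters because localization takes a finite generator as its input.

An instance is *sender-controlled* if $\Sigma_o=\Sigma$ and agent 1 is the sender of every channel and owns every prohibitible or forcible event. Then $P_1$ erases exactly the receipts. By [17], a nonblocking supervisor at agent 1 that meets the specification exists exactly for the bounds in
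$$\Delta_{\rm obs}=\{d\ge1\mid E_d\text{ has a nonempty controllable, $L_m$-closed, $P_1$-observable sublanguage}\}.$$
In such an instance every member of $\mathcal{CCO}_d$ is $P_1$-observable: condition (1) covers $\Sigma_1$, and all other events are uncontrollable. Hence
$$\Delta_{\rm fin}\subseteq\Delta\subseteq\Delta_{\rm obs}. \tag{2}$$

*Feasible Delay Problem: Determine which sets of positive integers occur as $\Delta_{\rm obs}$ for sender-controlled instances, and which occur as $\Delta_{\rm fin}$ for arbitrary instances.*

If smaller bounds were always easier, only initial segments of the positive integers would occur.

A set $S$ of positive integers is *context-sensitive* if its binary representations form a context-sensitive language. We use two classical facts.

- $S$ is context-sensitive if and only if $d\in S$ can be verified nondeterministically in space $O(\log d)$ [18].
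- Every language in nondeterministic logarithmic space is accepted by a nondeterministic two-way finite automaton with finitely many heads [19].

## IV. Feasible Delays under Sender Control

### A. Round-Trip Model

The sender cannot distinguish the two legs of a transmission. Let $\hat{\mathbf G}_d$ be the plant in which each channel is replaced by $0\xrightarrow{\sigma}1\xrightarrow{\sigma''}0$, with bounds $(0,2d)$ on $\sigma''$. Define $\hat E_d$ accordingly.

If $s\in L(\mathbf G_d)$, then $P_1s\in L(\hat{\mathbf G}_d)$. The two strings agree in marking and in the eligibility of events in $\Sigma\setminus\{tick\}$. Conversely, if $s$ leaves all channels idle, every continuation of $P_1s$ *lifts* to a continuation of $s$. To lift it, insert each $\sigma'$ just before $\sigma''$ or just before the $(d+1)$st tick after $\sigma$, whichever comes first.

**Lemma 1.** *Consider a sender-controlled instance.*

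*(a) If $K\subseteq E_d$ is controllable, $L_m$-closed and $P_1$-observable, then $P_1K\subseteq\hat E_d$ is controllable and $L_m$-closed for $\hat{\mathbf G}_d$.*

*(b) $d\in\Delta_{\rm obs}$ if and only if $\hat E_d$ has a nonempty controllable, $L_m$-closed sublanguage.*

*Proof.* (a) Every $s\in L(\mathbf G_d)$ with $P_1s\in P_1\overline K$ lies in $\overline K$. This follows by induction on $s$, using controllability for receipts and observability for all other events.

Let $\hat s\in P_1\overline K$ and $\hat s\tau\in L(\hat{\mathbf G}_d)$. Lift $\hat s\tau$ to $s\tau$. Then $s\in\overline K$, and controllability at $s$ gives the required condition for $\tau$ at $\hat s$. Likewise, a marked $\hat s\in P_1\overline K$ lifts to a marked string of $\overline K$, which lies in $K$.

(b) Necessity follows from (a). Conversely, let $\hat K$ be such a sublanguage, and let $H$ consist of those $s\in L(\mathbf G_d)$ for which $P_1s$ is a prefix of a string of $\hat K$. Each $s\in H$ extends to a marked string of $H$: flush it, and then lift a continuation into $\hat K$. Thus $K=H\cap L_m(\mathbf G_d)\subseteq E_d$ has closure $H$. It is $P_1$-observable by construction. It is controllable because receipts are always allowed and a forcible event eligible after $P_1s$ is eligible after $s$. $\square$

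### B. Heartbeat Plant and Certified Gaps

All our constructions use the *heartbeat plant* $\mathbf{HB}_n$. Agent 1 has an initial activity *run* and a marked activity *done*. No event is defined at *done*. At *run* the events are as follows, for $1\le i\le n$.

| Event | Transition | Bounds | Status |
|---|---|---|---|
| $\sigma_i$ | selfloop | $(1,1)$ | uncontrollable |
| $e_i,\ b_i,\ c$ | selfloop | $(1,\infty)$ | prohibitible |
| $\omega$ | to *done* | $(0,\infty)$ | prohibitible |

Agent 2 has one marked activity and no event besides $tick$. It receives each $\sigma_i$ through a channel. No event is forcible, and $\Sigma_o=\Sigma$. The events $tick,e_i,b_i,c,\omega$ are seen by both agents and are called *public*.

*Period $t$* of a string lies between its $t$th and $(t+1)$st ticks, and the latter tick *completes* it. Until $\omega$ occurs, $\sigma_i$ occurs in period 1 and in the period after each $\sigma_i''$. A *gap* of $\sigma_i$ is a pair $(p,p')$ of periods of successive occurrences. Its length $p'-p$ can be any integer from $1$ to
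$$D:=2d+1 .$$

Each specification below is the prefix-closed language of strings obeying certain rules. Two rules give regular conditions on the past under which $c$ and $\omega$ are *legal*. The remaining rule treats $b_i$ as a *bet*:

**(B)** If $b_i$ occurs in period $t'$, and the last $e_i$ before it occurs in period $t$, then period $t'+2$ may be completed only if $\omega$ has occurred or $\sigma_i$ has occurred in one of the periods $t+1,\dots,t'+2$.

This rule is regular and does not mention $d$.

A bet is *safe* if, from the moment it is made, no continuation in $\mathbf G_d$ violates (B) for it. It is *patient* if $t'-t\ge D-2$ or no $e_i$ precedes it. Patient bets are safe, because any $D$ consecutive periods completed before $\omega$ contain $\sigma_i$. Patience depends only on public events.

A gap $(p,p')$ of $\sigma_i$ is *certified* if $b_i$ occurs in period $p'-2$, after the $\sigma_i$ of period $p$, and the last $e_i$ before this bet occurs in period $p$.

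**Lemma 2.** *Let $E$ include rule (B), and let $K\subseteq E_d$ be controllable, $L_m$-closed and $P_1$-observable. Then every certified gap in a string of $\overline K$ has length exactly $D$.*

*Proof.* Suppose that a certified gap has $p'-p\le2d$. Let $s$ be the prefix ending with its bet. The acknowledgement occurs in period $p'-1$, so it is still pending after $s$.

In $\hat{\mathbf G}_d$, continue $P_1s$ using only ticks and uncontrollable events. Postpone $\sigma_i''$ to period $p'$, which is possible since $p'-p\le 2d$, and complete that period. There are no forcible events, so by Lemma 1(a) the result lies in $P_1\overline K$. It has no $\sigma_i$ in periods $p+1,\dots,p'$, contrary to (B). $\square$

Thus a specification independent of $d$ can recognize round trips of maximal duration. The next lemma will supply the solutions.

**Lemma 3.** *Let $H$ consist of the strings of $L(\mathbf G_d)$ in which all bets are patient, and in which each $c$ and $\omega$ satisfies a prescribed regular condition on the $P$-image of its past that implies legality. Suppose that*

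*(i) every string of $H$ extends to a marked string of $H$;*

*(ii) $s\in H$, $s'\in\overline{E_d}$ and $P_2s=P_2s'$ imply $s'\in H$.*

*Then $d\in\Delta_{\rm fin}$.*

*Proof.* The language $K=H\cap L_m(\mathbf G_d)$ is regular. By (i) it is nonempty and has closure $H$. It lies in $E_d$ because patient bets are safe. Only prohibitible events are excluded from $H$, so $K$ is controllable. Being also $L_m$-closed, it lies in either ambient language.

Condition (1) holds for agent 1 because membership of a plant string $s$ in $H$ depends only on $Ps$. For agent 2 the only event to check is $tick$, and (ii) applies. $\square$

### C. Main Result

**Theorem 1.** *For a set $S$ of positive integers, the following are equivalent.*

*(i) $S$ is context-sensitive.*

*(ii) $S=\Delta_{\rm obs}$ for some sender-controlled instance.*

*(iii) $\Delta_{\rm fin}=\Delta=\Delta_{\rm obs}=S$ for some $\mathbf{HB}_n$ with a regular specification.*

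*If (ii) and (iii) are restricted to one channel, the equivalence holds with "ultimately periodic" in (i).*

For example, there is a fixed plant with a fixed specification that admits a nonblocking supervisor exactly when $d$ is prime.

*Proof of Theorem 1.* Clearly (iii) implies (ii).

**(ii) implies (i).** Form the product of $\hat{\mathbf G}_d$ with a complete deterministic automaton for $P^{-1}E$. Write its states as $(z,r)$. The vector $r$ lists the ticks remaining before each acknowledgement is due, with entry $0$ for an idle channel. The component $z$ contains everything else, including which channels are idle. It ranges over a finite set independent of $d$.

Call a state *idle* if all channels are idle, and *marked* if its plant state is marked. A marked state is *bad* if the specification automaton rejects. Marked states are idle.

For a set $Y$ of idle states, let $U_d(Y)$ be the least set that contains all idle states outside $Y$, and contains a state whenever

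- (a) some uncontrollable event leads from it into $U_d(Y)$; or
- (b) $tick$ is eligible and leads into $U_d(Y)$, and every eligible forcible event also leads into $U_d(Y)$.

We claim that $d\in\Delta_{\rm obs}$ if and only if the following holds.

> $(\ast)$ Some set $Y$ of idle states contains the initial state and no bad state, and from every member of $Y$ there is a path to a marked state that avoids $U_d(Y)$.

Given $\hat K$ as in Lemma 1(b), let $Y$ be the set of idle states reached by its prefixes. No reached state lies in $U_d(Y)$. Otherwise, take one that enters the inductive construction first. It enters by (a) or (b), and controllability gives a reached successor that entered earlier. The strings of $\hat K$ now supply the required paths.

Conversely, assume $(\ast)$ and consider all strings whose paths avoid $U_d(Y)$. By (a) and (b) they satisfy the controllability condition. Flushing such a string leads to an idle state outside $U_d(Y)$, hence into $Y$, and from there to a marked state. All marked states reached lie in $Y$ and so are not bad. Lemma 1(b) gives the claim.

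Next we show that, for states of the respective products,
$$(z,r)\in U_d(Y),\quad r\le r',\quad d\le d'\ \Longrightarrow\ (z,r')\in U_{d'}(Y). \tag{3}$$
The two states have the same eligible events other than $tick$. If $tick$ is eligible at the first, it is eligible at the second. In each case the successors again have equal $z$ and ordered vectors. Induction on the construction of $U_d(Y)$ gives (3).

By Dickson's lemma, a set of vectors of natural numbers of fixed dimension has finitely many minimal elements. We use it as is usual for well-structured systems [20]. For each $Y$ and $z$, property (3) shows that membership of $(z,r)$ in $U_d(Y)$ is decided by comparing $(r,d)$ with finitely many constant vectors. A nondeterministic machine can therefore verify $(\ast)$ by guessing $Y$ and tracing the paths, storing only $O(\log d)$ bits. This proves (i).

Suppose there is only one channel, and let $N$ exceed all these constants. For $d\ge N$, membership in $U_d(Y)$ depends only on $z$ and $\min(r,N)$. A path between idle states consists of transitions between idle states and of *excursions* from $\sigma$ to the next $\sigma''$. During an excursion, $r$ starts at $2d$ and decreases by one at each tick.

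Hence a nondeterministic finite automaton reading $2d$ in unary can test for an excursion between two given idle states that avoids $U_d(Y)$. It treats the unread length as $r$ and uses bounded lookahead. Each such test defines an ultimately periodic set of $d$, and $(\ast)$ is a finite Boolean combination of them.

**(i) implies (iii).** A *modular machine* $M$ is a finite directed graph with an initial vertex and accepting vertices. Its edges are labeled $\mathrm{inc}_i$, $[x_i=x_j]$ or $[x_i\ne x_j]$. It *accepts $D$* if some accepting path can be executed on counters $x_1,\dots,x_n\in\mathbb Z/D\mathbb Z$ that start at zero.

If $S$ is context-sensitive, the unary words of length $2d-1$ with $d\in S$ form a language in nondeterministic logarithmic space. Take a two-way automaton for it with $n-1$ heads. Its tape has $D$ cells, including the end markers.

Represent the position of head $i$ by $x_i-x_n$. A right move increments $x_i$, and a left move increments all other counters. The head scans the left marker when $x_i=x_n$. It scans the right marker when this equality holds after a trial right move. Thus some modular machine $M$ accepts $2d+1$ exactly when $d\in S$.

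Say that a string of $\mathbf{HB}_n$ *displays* $M$ if there are periods $t_0\le t_1$ with the following properties.

1. Every $\sigma_i$ occurs in period $t_0$. Each occurrence of $\sigma_i$ in $[t_0,t_1]$ begins a gap of the string that is certified or has length one.
2. The edges of an accepting path are assigned strictly increasing periods in $[t_0,t_1]$. The edges $\mathrm{inc}_i$ receive exactly those periods of this interval in which a gap of $\sigma_i$ of length one begins.
3. An edge $[x_i=x_j]$ receives a period containing $\sigma_i$ and $\sigma_j$. An edge $[x_i\neq x_j]$ receives a period containing $\sigma_i$ but not $\sigma_j$.

A finite automaton can guess the interval and the path and check these properties. Let $E$ consist of (B), the rule that $c$ is never legal, and the rule that $\omega$ is legal exactly when the past displays $M$.

Suppose property 1 holds and all certified gaps have length $D$. Let $x_i(t)$ count the gaps of $\sigma_i$ of length one that begin in $[t_0,t)$. Induction over the gaps gives, for $t\in[t_0,t_1]$,
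$$\sigma_i\text{ occurs in period }t\iff t-t_0\equiv x_i(t)\pmod D. \tag{4}$$
So in a period containing $\sigma_i$, the event $\sigma_j$ occurs exactly when $x_i(t)\equiv x_j(t)$.

If $d\in\Delta_{\rm obs}$, a marked string of a solution contains $\omega$ and therefore displays $M$. By Lemma 2 and (4), the displayed path is a correct execution. Hence $d\in S$.

If $d\in S$, apply Lemma 3 with legality as the prescribed condition. Hypothesis (ii) holds because $s'$ obeys the rules and patience is public. For (i), a string containing $\omega$ need only be flushed.

From any other string, acknowledge transmissions immediately until all $\sigma_i$ occur in a common period $t_0$. Follow an accepting execution of $M$, assigning to each edge the next period in which its $\sigma_i$ occurs. If the edge is $\mathrm{inc}_i$, give the gap beginning there length one. Give all other gaps length $D$ and certify them; these bets are patient. By (4), the string displays $M$ once the outstanding gaps end. Append $\omega$ and flush. Thus $d\in\Delta_{\rm fin}$, and (2) gives (iii).

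Finally, let $S$ be ultimately periodic. Use $\mathbf{HB}_1$, and make $\omega$ legal exactly when the past contains a certified gap whose length is in $\{2k+1\mid k\in S\}$. This condition is regular, and Lemmas 2 and 3 apply in the same way. $\square$

**Corollary 1.** *Given a regular specification for $\mathbf{HB}_3$, it is undecidable whether $\Delta_{\rm obs}$ is nonempty, and whether it is an initial segment. Membership of a given $d$ is decidable.*

*Proof.* Membership is decided by $(\ast)$. Take a two-counter program that begins by raising a counter to $3$; halting of such programs is undecidable [21]. Simulate it on $x_1-x_3$ and $x_2-x_3$, refusing any increment that wraps around. The resulting modular machine rejects $D=3$, and it accepts some odd $D$ exactly when the program halts. The construction of $E$ from $M$ is effective. Since $1\notin\Delta_{\rm obs}$, this set is an initial segment exactly when it is empty. $\square$

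### D. Case Study: A Heartbeat That Needs an Even Bound

Take $\mathbf{HB}_1$ and omit subscripts. Impose (B), forbid $c$, and make $\omega$ legal once a certified gap of length $1$ modulo $4$ has occurred. By the last paragraph of the proof of Theorem 1, the feasible bounds are exactly the even ones.

For $d=2$, the local controller for $b$ waits three ticks after the latest $e$, and the one for $\omega$ monitors legality. A marked closed-loop string is
$$tick\ e\ \sigma\ tick\ tick\ \sigma'\ tick\ b\ tick\ \sigma''\ tick\ \sigma\ \sigma'\ \sigma''\ \omega .$$
With $d=3$ these controllers are unsafe, because the bet can be lost. With $d=1$ they are safe but blocking, because no gap of length five can occur. Lemma 2 shows that no other controllers succeed in either case.

## V. Feasible Delays under Relative Coobservability

Since $tick$ belongs to every agent, condition (1) constrains a solution from each agent's viewpoint, even if that agent controls nothing. Both results of this section rest on this fact.

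### A. Transmitted Events without Deadlines

**Theorem 2.** *Consider any instance in which every event carried by a channel is remote, with ambient languages $C_d=E_d$. Let $K\in\mathcal{CCO}_d$, let $1\le d'\le d$, and put $K'=K\cap L(\mathbf G_{d'})$. Then*
$$K'\in\mathcal{CCO}_{d'},\qquad \overline{K'}=\overline K\cap L(\mathbf G_{d'}),\qquad PK'=PK .$$
*In particular, $\Delta$ and $\Delta_{\rm fin}$ are initial segments.*

Thus local controllers and preemptors that implement $K$ can be used unchanged on the faster channels.

*Proof.* Consider two operations on a transmission in a marked string:

- (α) move $\sigma''$ to immediately after its $\sigma'$;
- (β) if $\sigma''$ immediately follows $\sigma'$, move $\sigma'$ to immediately after its $\sigma$.

Both respect the channel bounds and preserve the $P$-image. Operation (β) affects no plant event. Operation (α) can only increase the age of $\sigma$, which is harmless because $\sigma$ is remote. Hence both map $E_d$ into itself. Operation (α) is invisible to the receiver, and (β) is invisible to the sender.

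We claim that both also map $K$ into itself. First, every string of $\overline K$ can be extended in $\overline K$. If $tick$ is eligible, then $tick$ or a forcible event is allowed. Otherwise an event with a deadline is due, and such an event is uncontrollable. Since every cycle contains $tick$, each $s\in K$ has an extension $s\,v\,tick\,w\in K$.

Let $s'$ result from $s$ by one operation. Then $s'v\,tick\,w\in E_d$, and some agent cannot distinguish $sv$ from $s'v$. Condition (1) with $\tau=tick$ gives $s'v\,tick\in\overline K$. Since $s'$ is marked, $s'\in K$.

Applying (α), (β), (α) in turn, we can therefore remove all delay from any transmission in a string of $K$. This proves $PK'=PK$.

Given $s\in\overline K\cap L(\mathbf G_{d'})$, flush it, extend it to a string of $K$, and remove the delay from all subsequent transmissions. The result is an extension of $s$ in $K'$. This proves the formula for $\overline{K'}$.

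After a string of $L(\mathbf G_{d'})\subseteq L(\mathbf G_d)$, the two plants agree in marking and in the eligibility of every event except $tick$. So $K'$ inherits controllability and $L_m$-closedness. It inherits (1) because $E_{d'}\subseteq E_d$, and it is regular if $K$ is. $\square$

### B. Timetables and Frames

We now work with $\mathbf{HB}_1$. A *timetable* is an infinite sequence $p=(p_1,p_2,\dots)$ of periods for $\sigma$, with successive differences in $[1,D]$. The possible periods for the $j$th receipt form the set
$$I_j(p)=[p_j,\ p_j+d]\cap[p_{j+1}-1-d,\ p_{j+1}-1].$$
Timetables $p,q$ are *adjacent* if $I_j(p)\cap I_j(q)\ne\emptyset$ for every $j$.

**Lemma 4.** *If $p$ and $q$ differ in finitely many entries, they are joined by a finite chain of adjacent timetables whose $j$th entries lie between $p_j$ and $q_j$ for every $j$.*

*Proof.* Suppose raising $p_j$ by one gives a timetable. It is adjacent to $p$. Indeed, $\min(p_j+d,\,p_{j+1}-1)$ is a common period for receipt $j$. If $j>1$, then $\max(p_{j-1},\,p_j-d)$ is a common period for receipt $j-1$. The other sets $I_k$ are unchanged.

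Let $p\neq q$. Exchanging them if necessary, assume that $\max_j(q_j-p_j)>0$. Let $[i,k]$ be a maximal interval of indices attaining this maximum. Then $p_{k+1}-p_k\ge2$, and $p_i-p_{i-1}<D$ if $i>1$.

Take the first $j\in[i,k]$ with $p_{j+1}-p_j\ge2$. The gap before $p_j$, if there is one, is shorter than $D$, so $p_j$ can be raised. Induction on $\sum_j|p_j-q_j|$ completes the proof. $\square$

Three consecutive periods *carry a digit* if their pattern of transmissions appears in the following table. For every $d\geq1$, the last column is read off from $I_j$.

| Digit | Periods containing $\sigma$ | Receipt of the first $\sigma$ |
|---|---|---|
| $0$ | first and second | first period |
| $\ast$ | first and third | first or second period |
| $1$ | second and third | second period |

An infinite digit word with a fixed starting period defines a timetable, since its gaps have length at most $3$. The second transmission of any digit can then be received in that digit's third period.

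Call two digit words of equal length *compatible* if no position holds $0$ in one and $1$ in the other. By the table, compatible infinite words define adjacent timetables.

Let $S$ be a recursively enumerable set of positive integers. Choose a deterministic Turing machine $T$ with a one-way infinite tape as follows. On input $1^\alpha01^\beta01^h$, it halts if $3h\alpha+\beta=2d-1$ for some $d\in S$. Otherwise it visits unboundedly many cells. We supply $h$ as input because its value will depend on the alphabet of $T$.

A *configuration* is a word of tape symbols with one state symbol, placed before the scanned cell. It is an *overflow* if the state symbol comes last, and then it has no successor. Successors have the same length as their predecessors.

For a configuration $v$, let $v_L,v_R$ be its copies in two disjoint alphabets. Write $(v,w)$ for the word of letter pairs formed from $v$ and $w$. The language
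$$W=\{v_L,\ v_R\mid v\text{ a configuration}\}\ \cup\ \{(v,w)\mid v\text{ a configuration},\ w=v\text{ or its successor}\}$$
is regular.

Call two letters *related* if they are equal, or if one is $(a,a')$ and the other is $a_L$ or $a'_R$. Join two words of $W$ of equal length if they are related letter by letter. The edges between distinct words are exactly those joining $(v,w)$ to $v_L$ and to $w_R$.

Consequently, $v_L$ and $w_L$ are connected in $W$ exactly when $v$ and $w$ are connected by steps of $T$ taken in either direction. Each configuration has at most one successor, so
$$v_L\text{ is connected to some overflow }w_L\iff\text{the computation from $v$ overflows}. \tag{5}$$

Encode letters by digit words, using one coordinate for each unordered pair of unrelated letters. In that coordinate the two letters receive $0$ and $1$, and all others receive $\ast$. Let $h$ be the number of coordinates and $\kappa$ the encoding. Two words of $W$ of equal length are joined exactly when their encodings are compatible.

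For $\ell=3h\alpha+\beta$ with $0\le\beta<3h$, and for $m\ge\alpha+\beta+h+3$, let $v(\ell,m)$ be the initial configuration on $1^\alpha01^\beta01^h$, padded with blanks to length $m$.

An occurrence of $c$ *closes a frame* with parameters $(\ell,m)$ if $v=v(\ell,m)$ is defined, the public events before it end with
$$tick^7\ e\ tick^{\ell}\ b\ tick^{3hm-\ell},$$
and the last $6+3hm$ completed periods carry one of the following:

- the digits $00$, followed by any pattern of transmissions (a *free* frame);
- the digits $0\,{\ast}\,\kappa(v_L)$ (an *initial* frame);
- the digits $01\,\kappa(u)$, where $u\in W$ has length $m$ (a *coded* frame).

Thus $e$ occurs in the first period after the two leading digits. A free frame is *successful* if its $e$ and $b$ certify a gap. A coded frame is *fatal* if $u=w_L$ for an overflow $w$.

All these conditions are regular. In particular, in an initial frame the letter during which $b$ occurs must be the last letter of the prefix formed by the state symbol and $1^\alpha$. The offset of $b$ within that letter is $\beta$. The remaining input has bounded length.

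Define the specification $E_S$ by (B) and the following rules.

- The event $c$ is legal exactly when it closes a frame.
- The event $\omega$ is legal exactly when a successful frame has been closed and, if a fatal frame has been closed, a certified gap of even length has also occurred.

We shall use the following observation twice.

**(F)** Any plant string without $\omega$ can be continued to close a successful frame with $\ell=D-2$, for any $m$ such that $v(\ell,m)$ is defined. The continuation contains one bet, which is patient, and no other $c$.

To obtain it, produce the digits $00$ and then a certified gap of length $D$. This gap fits in the frame because $\ell+2<3hm$.

**Lemma 5.** *For the specification $E_S$, let $H^*$ consist of the strings of $L(\mathbf G_d)$ in which every bet is safe and every $c$ and $\omega$ is legal. Then $H^*\subseteq\overline{C_d}$ for either ambient language.*

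*Proof.* The language $H^*$ is prefix-closed, obeys all rules, and excludes only prohibitible events. It remains to extend each of its strings to a marked one. A string containing $\omega$ need only be flushed.

Otherwise, let $e$ and $\sigma$ occur in some later period $p$. Let $\sigma'$ occur in period $p+d-1$, then $b$ in period $p+2d-2$, and then $\sigma''$ in period $p+2d-1$. The bet is safe, because the receipt has already fixed period $p+2d-1$ as the deadline for $\sigma''$. This produces a certified gap of even length $2d$. Now apply (F), append $\omega$, and flush. $\square$

This continuation relies on the time of the receipt, which the sender cannot see. Fatal frames therefore occur in the ambient language, although Lemma 2 excludes them from every solution.

### C. Main Result

**Theorem 3.** *Fix either ambient language of Section II. A set $S$ of positive integers equals $\Delta_{\rm fin}$ for some instance if and only if it is recursively enumerable. For every such $S$, the one-channel plant $\mathbf{HB}_1$ with the regular specification $E_S$ satisfies*
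$$\Delta_{\rm fin}=\Delta=S .$$

*Proof of Theorem 3.* Both ambient languages are effectively regular. For a regular $K$, controllability, $L_m$-closedness and (1) are inclusions between effectively regular languages. Enumerating pairs of a bound and a finite automaton therefore enumerates $\Delta_{\rm fin}$.

It remains to prove $S\subseteq\Delta_{\rm fin}$ and $\Delta\subseteq S$ for $E_S$.

**Step 1: $S\subseteq\Delta_{\rm fin}$.** Let $d\in S$. Choose $m$ so large that the computation from $v=v(D-2,m)$ halts without overflow. Let $W_0$ be the connected component of $v_L$. It is finite, and by (5) it contains no overflow $w_L$.

Apply Lemma 3 with the following conditions. Allow $\omega$ when it is legal. Allow $c$ when it closes a frame with parameters $(D-2,m)$ that is free, initial, or coded with a word of $W_0$. No fatal frame then occurs, so (F) gives hypothesis (i).

For (ii), let $s\in H$, $s'\in\overline{E_d}$ and $P_2s=P_2s'$. The bets of $s'$ are patient. Each $c$ in $s'$ closes a frame with the same periods and parameters as in $s$. We need only show that if this frame is coded with a word $u'$, then $u'\in W_0$.

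Both frames begin with the digit $0$, so in both strings the channel is idle at the end of the frame's first period. From then on, their $j$th transmissions are received in the same period, for every $j$ for which the receipt has occurred. By the digit table, the second digit in $s$ cannot be $0$, since it is $1$ in $s'$. So the rest of the frame in $s$ is $\kappa(u)$ for some $u\in W_0$.

Every digit contains exactly two transmissions, so the same comparison applies at every position. Hence $\kappa(u)$ and $\kappa(u')$ are compatible, and $u'\in W_0$.

**Step 2: variants of a successful frame.** Let $K\in\mathcal{CCO}_d$ be nonempty. Since $D$ is odd, Lemma 2 shows that no string of $\overline K$ contains a certified gap of even length. Every string of $\overline K$ extends to one containing $\omega$, and $c$ cannot follow $\omega$. Hence no string of $\overline K$ closes a fatal frame.

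Some string of $K$ closes a successful frame, and Lemma 2 gives $\ell=D-2$ for it. Put $v=v(\ell,m)$. Cut the string after this $c$, and complete the period using uncontrollable events and $tick$. Write the resulting string of $\overline K$ as $s=s_0s_1$, where $s_0$ ends by completing the first period of the frame.

A *variant* is a string $s_0s_1'\in L(\mathbf G_d)$ that ends with $tick$, has the same sequence of public events as $s$, and in which the last $c$ closes a frame.

Every variant lies in $H^*$. Its occurrences of $c$ are legal, and its only bet after $s_0$ is patient. A bet in $s_0$ is safe as well. Otherwise, deleting prohibitible events from a losing continuation would give a losing continuation in $\overline K$.

Lemma 5 and condition (1) with $\tau=tick$ now give the following.

**(V)** If a variant lies in $\overline K$, so does every variant with the same $P_1$-image or the same $P_2$-image.

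In each period, the channel events form a factor of $\sigma\sigma'\sigma''$. Move those in $s_1$ to the ends of their periods, preserving their order: first $\sigma''$, then $\sigma'$, then $\sigma$. These moves are invisible to agents 2, 1 and 2, respectively. By (V), we may assume that the channel events come last in every period of $s_1$.

A variant of this form is determined by a timetable $p$ starting at the frame's first period, together with receipt periods $\rho_j\in I_j(p)$. Events scheduled after the end of the string are ignored. Its $P_1$-image depends only on $p$, and its $P_2$-image depends only on $\rho$.

Call $p$ *allowed* if it yields a frame and the corresponding variants lie in $\overline K$. By (V), this does not depend on $\rho$. Also by (V), a timetable that yields a frame and is adjacent to an allowed timetable is allowed.

**Step 3: $\Delta\subseteq S$.** Let $p$ be a timetable for $s$, and let $q$ be the timetable of the digit word $00\,\kappa(v_L)\,000\cdots$.

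We may choose the tail of $p$ so that $p_j=q_j$ for all large $j$. Indeed, the tail of $q$ has gaps alternately $1$ and $2$, and gaps $1,2,3$ are available for $p$. So $p_j-q_j$ can be brought to zero in unit steps and kept there.

Lemma 4 joins $p$ to $q$. Along this chain the first four entries are fixed, and all other entries stay beyond the first six periods. Every timetable in the chain therefore yields a free frame, and $q$ is allowed.

Consecutive words in the list
$$00\,\kappa(v_L),\qquad 0\,{\ast}\,\kappa(v_L),\qquad 01\,\kappa(v_L)$$
are compatible. So are $01\,\kappa(u)$ and $01\,\kappa(u')$ whenever $u$ and $u'$ are joined in $W$. All these words yield frames. Padding them with zeros, we conclude that for every $u$ connected to $v_L$, some string of $\overline K$ closes the frame coded with $u$.

None of these frames is fatal. By (5), the computation from $v$ does not overflow. Since $\ell=2d-1$, the choice of $T$ gives $d\in S$. $\square$

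*Remark 1.* The specification $E_S$ is computed from $T$. Hence emptiness of $\sup\mathcal{CCO}_1$ is undecidable, and with a fixed ambient language $\mathbf{NSUP}$ cannot always be computed, contrary to what [1] states. The localization theorems of [1], which start from a given generator, are unaffected. Theorem 3 makes no claim about [4, Algorithm 2], which shrinks the ambient language between iterations.

*Remark 2.* In [1], channels are introduced after a successful delay-free design, for events that the local controllers need. Our instances can be put in this form without changing $\Delta$ or $\Delta_{\rm fin}$.

Give agent 2 a prohibitible selfloop $\gamma$ with bounds $(1,\infty)$. Make $\gamma$ legal exactly when $\omega$ has not occurred and no $\sigma_i$ has occurred in the current period. In a string containing $\gamma$, make $\omega$ legal exactly when some $\gamma$ has been followed by a $\sigma_i$ within its period. Without channels this route to $\omega$ gives a nonblocking solution, and the local controller for $\gamma$ needs every $\sigma_i$.

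With channels, suppose that $s\gamma\in\overline K$ and that $\sigma_i$ is eligible after $s$. Then $s\sigma_i\in\overline K$, and (1) for agent 2 forces the illegal string $s\sigma_i\gamma$ into $\overline K$. So the new route cannot be completed, no solution uses $\gamma$, and the preceding proofs apply unchanged.

## VI. Conclusions

We have characterized the sets of feasible delay bounds for the acknowledged channels of [1] in two settings. Under sender control they are the context-sensitive sets, or the ultimately periodic sets when there is one channel. For finite-state relatively coobservable solutions with either fixed ambient language, they are the recursively enumerable sets. Success or failure at one bound therefore does not, in general, decide the matter at any other. Decreasing the bound does preserve solutions when all transmitted events are remote and the ambient language is the specification.

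Three questions remain open. We have shown that every recursively enumerable set occurs as $\Delta$, but we have not characterized $\Delta$ when nonregular solutions are admitted. Our results leave undetermined the sender-controlled sets for exactly two channels. Finally, Theorem 2 does not cover the supremal controllable ambient language, for which a monotonicity condition would also be useful.
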